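# The Exact Order of Defining Formulas for Process Equivalences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defining formula for a process equivalence is a single formula that holds of two processes precisely when they are equivalent. Lange, Lozes and Vargas Guzmán gave such formulas in a modal μ-calculus with two parameters, type order and dimension. They used order 0 for the simulation-like equivalences, order 1 for the trace-like ones and order 2 for possible futures, and asked whether the last can be lowered.

We determine the least order for each of these equivalences, over any finite alphabet with at least two actions. The main result is an unconditional lower bound for all equivalences between bisimilarity and trace equivalence that are congruences for synchronised parallel composition and renaming. If such an equivalence has a defining formula of order 0 on finite systems, in any dimension, then it refines simulation equivalence. If it also preserves completed traces, then it refines ready simulation equivalence. In dimension 2 this remains true when formulas may copy and reset coordinates. With copying and unbounded dimension, trace equivalence is definable at order 0 if and only if P = PSPACE, on finite and on arbitrary systems alike. Finally, possible-futures equivalence has a defining formula of order 1 and dimension 2 on arbitrary systems.

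## 1 Introduction

The equivalences of the linear-time branching-time spectrum [5] come in two kinds. Some compare processes step by step, as simulation and bisimulation do. Others compare sets of traces, possibly decorated with information about the states passed. On finite systems the former are decidable in polynomial time, whereas the latter are typically PSPACE-complete [9].

Lange, Lozes and Vargas Guzmán [12] describe both kinds by *defining formulas*. Their logic speaks about $d$-tuples of processes and has fixpoints of type order at most $o$. The first kind is defined at order 0. The second is defined at order 1, except for possible-futures equivalence, for which they use order 2 and ask whether order 1 is enough. The journal version [13] isolates fragments with model checking in P and in PSPACE. Later work shows that, on finite systems and in unbounded dimension, an extension of the logic captures bisimulation-invariant $o$-fold exponential time at order $o$ [11, 3].

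These results suggest that the second kind cannot be defined at order 0, but they imply it only under the assumption P ≠ PSPACE. The difficulty is real. Once coordinates may be copied, order 0 is Otto's higher-dimensional μ-calculus, which expresses every bisimulation-invariant polynomial-time property [16]. Bruse and Lange [4] therefore propose non-definability proofs, one for each dimension, as a route towards separating P from PSPACE. They leave these proofs open.

In this paper we prove lower bounds that need no complexity assumption. They hold on finite systems, and they apply to every congruence between bisimilarity and trace equivalence, whether or not it occurs in the spectrum. Here a congruence only has to respect synchronisation with a finite controller (Definition 1). Suppose that such a congruence has a defining formula of order 0, either

- in the logic of [12], in any dimension, or
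- in dimension 2, with operators for copying and resetting coordinates added.

We show that it then refines simulation equivalence, and that it refines ready simulation equivalence if it preserves completed traces. The proof of the second case also settles the two-dimensional instance of the question of [4] about NFA universality. We complement this with an order-1 formula for possible futures, valid on all transition systems. Together, these results give the least order of every equivalence considered in [12].

The lower bound is related to the theorem of Bloom, Istrail and Meyer [2], which singles out ready simulation by allowing contexts that duplicate a process. Our contexts run a single copy, and it is definability that forces the branching structure to be preserved. Sawa and Jančar [18] give a uniform lower bound, P-hardness, for all relations between bisimilarity and trace inclusion. It holds for both kinds and so does not separate them. Valmari [19] classifies all linear-time congruences for a given set of operators.

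Several techniques are borrowed. Padding a process with summands that absorb unwanted successors is familiar from defender's forcing [7]. The final contradictions come from circuit complexity [6] and multiparty communication complexity [1, 17]. Using the stages of an induction as numbers goes back to Moschovakis [15]; see also McColm [14].

Sect. 2 fixes the notions of congruence and defining formula. Sect. 3 shows that a congruence which does not refine simulation equivalence can tell whether some regular languages cover another. Sect. 4 shows that formulas of order 0 cannot. Sect. 5 treats possible futures, and Sect. 6 treats copying in unbounded dimension. Sect. 7 lists open questions. An appendix recalls the equivalences used in the proofs.

## 2 Process Equivalences and Defining Formulas

### 2.1 Processes and Congruences

Fix a finite set $\mathit{Act}$ containing two distinct actions $a,b$. A process is a state of a labelled transition system (LTS) over $\mathit{Act}$. There is no silent action. Up to the end of Sect. 4, all LTS are finite.

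We write $\sim$ for bisimilarity and use the usual notation $0$, $c.P$ and $P+Q$. For $t=c_1\dots c_n$, we abbreviate $c_1.\cdots.c_n.P$ to $t.P$ and $\langle c_1\rangle\cdots\langle c_n\rangle$ to $\langle t\rangle$. The letters $\varphi,\psi,\chi,\theta$ denote formulas of Hennessy–Milner logic.

A *controller* is a finite-state process $K$ over $\mathit{Act}\cup\{\bar c: c\in \mathit{Act}\}$. It runs a process $P$ according to two rules:

$$
\frac{K\xrightarrow{c}K'}{K[P]\xrightarrow{c}K'[P]}
\qquad\qquad
\frac{K\xrightarrow{\bar c}K'\qquad P\xrightarrow{c}P'}{K[P]\xrightarrow{c}K'[P']}
$$

Thus a controller either moves alone or lets $P$ make one step. Every process $R$ is also a controller, with $R[P]\sim R$.

**Definition 1.** A *congruence* is an equivalence relation $\equiv$ on finite-state processes that contains $\sim$ and satisfies $K[P]\equiv K[Q]$ whenever $P\equiv Q$ and $K$ is a controller.

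This is a weak requirement. To obtain $K[P]$, give the unbarred actions of $K$ fresh names, drop the bars, synchronise with $P$ on $\mathit{Act}$, and rename back. So any equivalence that contains $\sim$ and respects CSP parallel composition and renaming, over a large enough alphabet, restricts to a congruence in our sense.

A congruence respects prefixing and sum. Indeed, if $I$ is a single state with a $\bar c$-loop for every $c$, then $(c.I)[P]\sim c.P$ and $(I+R)[P]\sim P+R$.

### 2.2 The Logics

We write $\mathcal L^o_d$ for the logic of [12] with order $o$ and dimension $d$. At order 0 its formulas are

$$
\Phi ::= \top \mid X \mid \neg\Phi \mid \Phi\wedge\Phi \mid \langle c\rangle_i\Phi \mid \mu X.\Phi \qquad (1\le i\le d),
$$

with $X$ occurring positively under $\mu X$. A formula denotes a set of $d$-tuples of processes, and $\langle c\rangle_i$ moves the $i$-th coordinate along a $c$-transition. Order 1 adds functions from such sets to such sets, and least fixpoints $\mu R(X_1,\dots,X_m).\Phi$ over these functions. A parameter may be declared with unrestricted variance, and may then occur both positively and negatively.

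A closed formula $\Phi$ *defines* a relation $\mathcal R$ on a class of LTS if there is a fixed map $\pi:\{1,\dots,d\}\to\{1,2\}$ such that, throughout the class,

$$
P_1\mathrel{\mathcal R}P_2 \iff (P_{\pi(1)},\dots,P_{\pi(d)})\models\Phi .
$$

We also consider two operators that are absent from [12]. A *replacement* [16] passes from $(p_1,\dots,p_d)$ to $(p_{\sigma(1)},\dots,p_{\sigma(d)})$, for an arbitrary map $\sigma$. A *reset*, as in [4], puts one coordinate back to $P_1$ or $P_2$. All these logics are invariant under bisimilarity, so we may place both processes in one LTS.

An order-0 formula $\Phi$ has the usual model checking game [10, 4]. This is a parity game whose positions consist of a tuple and a subformula of the negation normal form of $\Phi$. The number of priorities depends on $\Phi$ only. A player who cannot move loses. Verifier wins from the initial position if and only if $\Phi$ holds.

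## 3 Congruences and Covering Problems

Fix a congruence $\equiv$. Call $\varphi$ *observable* if, for every $t\in \mathit{Act}^*$, equivalent processes agree on $\langle t\rangle\varphi$. If $\varphi$ is observable, so is $\langle c\rangle\varphi$.

For example, under trace equivalence $\langle a\rangle\top$ and $\langle b\rangle\top$ are observable. Their conjunction is not, because $a.(a.0+b.0)$ is identified with $a.a.0+a.b.0$. This identification merges two branches into one. We show that a single lost conjunction of a suitable form allows any number of automata to be merged. We then show that such a conjunction exists whenever $\equiv$ preserves traces but does not refine simulation equivalence.

### 3.1 Switching Between Processes

Write $V\rightsquigarrow_\varphi U$ if some controller $K$ satisfies, for all processes $P$,

$$
K[P]\sim U\ \text{ if } P\models\varphi,\qquad K[P]\sim V\ \text{ if } P\not\models\varphi .
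$$

This relation depends on $V$ and $U$ only up to $\sim$. We write $\rightsquigarrow^r_\varphi$ for its $r$-fold composition. Define the *ladder* $H_t(V,U)$ by

$$
H_\varepsilon(V,U)=U,\qquad H_{ct}(V,U)=ct.V+c.H_t(V,U).
$$

It needs $O(|t|)$ states besides those of $V$ and $U$. Induction on $t$ gives

$$
H_{tu}(V,U)=H_t\big(u.V,\;H_u(V,U)\big). \tag{1}
$$

**Lemma 2.**

1. The relation $\rightsquigarrow_\varphi$ is reflexive. If $V\rightsquigarrow_\varphi U$ and $V'\rightsquigarrow_\varphi U'$, then $c.V\rightsquigarrow_\varphi c.U$ and $V+V'\rightsquigarrow_\varphi U+U'$.
2. If $V\rightsquigarrow_\varphi U$, then $t.V\rightsquigarrow_{\langle t\rangle\varphi}H_t(V,U)$.
3. If $V\rightsquigarrow_\varphi U$ and $V\rightsquigarrow_\psi U$, then $V+U\rightsquigarrow_{\varphi\wedge\psi}U$.

*Proof.* For part 1, use $V$ itself as a controller, and take prefixes and sums of controllers.

For part 2, let $K_\varepsilon$ witness the hypothesis and put $K_{ct}=ct.V+\bar c.K_t$. Then

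$$K_{ct}[P]\sim ct.V+\sum_{P\xrightarrow{c}P'}c.K_t[P'].$$

By induction, each term of the sum is bisimilar to $c.H_t(V,U)$ if $P'\models\langle t\rangle\varphi$, and to $ct.V$ otherwise. Terms of the second kind are absorbed by the first summand.

For part 3, let $K$ and $K'$ witness the two hypotheses. The controller $U+K+K'$ yields $U$ if both formulas hold, and $U+V$ otherwise. ∎

The next lemma is the central step. Its conclusion mentions only the two ends of a chain, so the processes in between may be arbitrarily large.

**Lemma 3.** Suppose that $P\equiv Q$, $P\models\langle t\rangle\chi$ and $Q\not\models\langle t\rangle\chi$. If $A\rightsquigarrow^r_\chi B$, then $t^r.A\equiv H_{t^r}(A,B)$.

*Proof.* Applying the controller of Lemma 2(2) to $Q$ and to $P$ shows that

$$
V\rightsquigarrow_\chi U\quad\text{implies}\quad t.V\equiv H_t(V,U). \tag{2}
$$

We use induction on $r$, the case $r=0$ being trivial. Let $A\rightsquigarrow_\chi^r B'\rightsquigarrow_\chi B$. Put $u=t^r$, $V=H_u(A,B')$ and $U=H_u(A,B)$. Then $V\rightsquigarrow_\chi U$ by Lemma 2(1), and $V\equiv u.A$ by the induction hypothesis. Since $\equiv$ respects prefixing and sum, (2) and (1) give

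$$
tu.A\;\equiv\; t.V\;\equiv\; H_t(V,U)\;\equiv\; H_t(u.A,U)\;=\;H_{tu}(A,B). \qquad ∎
$$

### 3.2 Merging Automata

An *automaton* is a nondeterministic finite automaton over $\{a,b\}$ in which every successor set $\delta(q,c)$ is nonempty. We write $L(q)$ for the language accepted from $q$. A state is *deterministic* if every state reachable from it, itself included, has exactly one successor per letter.

Given processes $F$ and $T$, we turn each state $q$ into a process:

$$
G_q \;=\; a.\Big(\sum_{c\in\{a,b\}}\ \sum_{q'\in\delta(q,c)}c.G_{q'}\Big)\;+\;b.F\;+\;[q\text{ is final}]\;b.T .
$$

A summand preceded by a condition in brackets is present only if the condition holds. For deterministic $q$, the process $G_q$ is determined up to $\sim$ by $L=L(q)$, and we call it $G_L$.

For $w=c_1\dots c_n$ let $\hat w=ac_1\cdots ac_n\,b$. By performing $\hat w$, the process $G_q$ reaches $F$, and it also reaches $T$ if $w\in L(q)$. It reaches nothing else.

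**Lemma 4.** Suppose that $F\rightsquigarrow_\varphi T$ and $F\rightsquigarrow_\psi T$, and let $\chi=\varphi\wedge\psi$. If $L$ is the union of regular languages $L_1,\dots,L_N$ with $N\le 2^h$, then

$$
a.G_\emptyset+\sum_{j=1}^N a.G_{L_j}\ \rightsquigarrow_\chi^{2h+1}\ a.G_L .
$$

*Proof.* Let $K_\varphi$ and $K_\psi$ witness the hypotheses. For a triple $\mathbf M=(M_0,M_1,M_2)$ of regular languages, define

$$
K_{\mathbf M}=a.\big(a.K_{a^{-1}\mathbf M}+b.K_{b^{-1}\mathbf M}\big)+b.F+[\varepsilon\in M_0]\,b.T+[\varepsilon\in M_1]\,b.K_\varphi+[\varepsilon\in M_2]\,b.K_\psi ,
$$

where quotients are taken componentwise. This controller is finite. It leaves its argument untouched until $K_\varphi$ or $K_\psi$ is entered. Hence $K_{\mathbf M}[P]\sim G_{M'}$, where $M'$ consists of $M_0$, together with $M_1$ if $P\models\varphi$ and with $M_2$ if $P\models\psi$.

For regular languages $C$ and $D$, let $V=a.G_C+a.G_D$ and $U=a.G_{C\cup D}$. We claim that

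$$
a.G_\emptyset+V\ \rightsquigarrow_\chi\ a.G_\emptyset+V+U\ \rightsquigarrow_\chi\ a.G_\emptyset+U. \tag{3}
$$

The first step is witnessed by $a.G_\emptyset+V+a.K_{(\emptyset,C,D)}$. If $\chi$ holds, the last summand yields $U$. Otherwise it yields $a.G_\emptyset$, $a.G_C$ or $a.G_D$, each of which is absorbed.

For the second step, $K_{(C,D,\emptyset)}$ and $K_{(C,\emptyset,D)}$ show that $G_C\rightsquigarrow_\varphi G_{C\cup D}$ and $G_C\rightsquigarrow_\psi G_{C\cup D}$. The same holds for $G_D$. So $V\rightsquigarrow_\varphi U$ and $V\rightsquigarrow_\psi U$, and Lemma 2(3) applies.

Now pad the list with empty languages to length $2^h$ and group it into pairs. By Lemma 2(1) and the idempotence of $+$, we can apply (3) to all pairs at once, which halves the list. After $2h$ steps we reach $a.G_\emptyset+a.G_L$. Finally, $K_{(\emptyset,L,\emptyset)}$ and $K_{(\emptyset,\emptyset,L)}$ allow one more use of Lemma 2(3), which removes $a.G_\emptyset$. ∎

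We will need automata with a little nondeterminism. The *$h$-simple* states of an automaton form the least set that contains

- all deterministic states;
- every state with one $b$-successor and at most $2^h$ $a$-successors, all of them deterministic, such that some $a$-successor accepts $\emptyset$;
- every state with one $a$-successor and one $b$-successor, both $h$-simple.

A *covering instance* consists of a number $h$, a list of $h$-simple states $q_1,\dots,q_N$ with $N\le2^h$, and a regular language $M$ containing every $L(q_j)$. It is *positive* if $\bigcup_jL(q_j)=M$. Given $t$, $F$ and $T$, we associate with it the pair of processes

$$
\big(u.A,\ H_u(A,B)\big),\quad\text{where}\quad A=a.G_\emptyset+\sum_{j}a.G_{q_j},\quad B=a.G_M,\quad u=t^{4h+2}. \tag{4}
$$

A relation *encodes covering* if there are fixed $t,F,T$ such that it contains the pair (4) exactly for the positive instances.

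**Proposition 5.** Let $\theta$ be observable, $T\models\theta$ and $F\not\models\theta$. Suppose that $F\rightsquigarrow_\varphi T$ and $F\rightsquigarrow_\psi T$, and that $\chi=\varphi\wedge\psi$ is not observable. Then $\equiv$ encodes covering.

*Proof.* Choose $t$ such that two equivalent processes disagree on $\langle t\rangle\chi$.

Every $h$-simple state satisfies $G_q\rightsquigarrow^{2h+1}_\chi G_{L(q)}$. This follows by induction on the definition, using Lemma 2(1) in all three cases and Lemma 4 in the second. For a positive instance, one more application of Lemma 4 gives $A\rightsquigarrow_\chi^{4h+2}B$. So the two processes in (4) are equivalent by Lemma 3.

For a negative instance, pick $w\in M\setminus\bigcup_jL(q_j)$. By performing $ua\hat w$, the process $H_u(A,B)$ can reach $T$, whereas $u.A$ can only reach $F$. The two disagree on $\langle ua\hat w\rangle\theta$, so they are not equivalent. ∎

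### 3.3 Finding the Lost Conjunction

Proposition 5 needs both conjuncts to switch between the same two processes. We build such processes by induction on formulas.

A *switch* is a triple $(F,T,\theta)$ such that $\theta$ is observable, $T\models\theta$, $F\not\models\theta$ and $F\rightsquigarrow_\theta T$. It *computes* $\varphi$ if $F\rightsquigarrow_\varphi T$. Every switch computes $\top$, by the controller $T$.

**Lemma 6.** Suppose that $\equiv$ does not encode covering, and fix a switch. Every formula obtained from formulas computed by this switch, using $\wedge$ and the modalities $\langle c\rangle$, is observable.

*Proof.* By Proposition 5, we have the following.

(∗) If some switch computes $\varphi$ and $\psi$, then $\varphi\wedge\psi$ is observable.

Taking $\varphi=\psi$ shows that every formula computed by a switch is observable. We give two ways of extending a switch $(F,T,\theta)$. Each retains all the formulas computed before.

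*Extension by an action $c$.* Take $(c.F,\ c.F+c.T,\ \langle c\rangle\theta)$. If the old switch computes $\varphi$, then $c.F\rightsquigarrow_\varphi c.F+c.T$ by Lemma 2(1), and $c.F\rightsquigarrow_{\langle c\rangle\varphi}c.F+c.T$ by Lemma 2(2). So the new triple is a switch, and it computes both $\varphi$ and $\langle c\rangle\varphi$.

*Extension by conjunction.* Let $J(X,Y)=a.F+a.X+b.F+b.Y$, and put

$$
F'=a.J(F,F)+a.J(F,T)+a.J(T,F),\qquad T'=F'+a.J(T,T),
$$

$$
\theta'=\langle a\rangle(\langle a\rangle\theta\wedge\langle b\rangle\theta).
$$

Then $T'\models\theta'$ and $F'\not\models\theta'$. Write $K_\varphi$ for a controller witnessing $F\rightsquigarrow_\varphi T$. The controller

$$F'+\bar a.(a.F+\bar a.K_\theta+b.F+\bar b.K_\theta)$$

witnesses $F'\rightsquigarrow_{\theta'}T'$. Extending the old switch by $a$ and then by $b$ gives a switch that computes both $\langle a\rangle\theta$ and $\langle b\rangle\theta$. Hence $\theta'$ is observable by (∗), and $(F',T',\theta')$ is a switch.

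If the old switch computes $\varphi$ and $\psi$, the new one computes $\varphi\wedge\psi$, by the controller $F'+a.J(K_\varphi,K_\psi)$. In particular, it computes $\varphi$.

Given a formula as in the statement, apply one extension for each of its connectives, innermost first. The resulting switch computes the formula, which is therefore observable. ∎

**Theorem 7.** A congruence encodes covering in each of the following cases.

1. It refines trace equivalence but not simulation equivalence.
2. It refines completed trace equivalence but not ready simulation equivalence.

*Proof.* Suppose that it does not encode covering.

In case 1, $(0,\ a.0,\ \langle a\rangle\top)$ is a switch, by the controller $\bar a.0$. By Lemma 6, equivalent processes agree on all formulas built from $\top$ with $\wedge$ and $\langle c\rangle$. On finite LTS these formulas characterise simulation equivalence [5], a contradiction.

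In case 2, take

$$
F=\sum_{\emptyset\ne C\subseteq \mathit{Act}}a.\sum_{c\in C}c.0,\qquad T=F+a.0,\qquad \theta=\langle a\rangle\bigwedge_{c\in \mathit{Act}}[c]\bot .
$$

The formula $\theta$ is observable because completed traces are preserved. The controller $F+\bar a.\sum_c\bar c.0$ shows that $(F,T,\theta)$ is a switch. It computes each $[c]\bot$, by the controller $F+a.\bar c.0$. So equivalent processes agree on all formulas built from $\top$ and the formulas $[c]\bot$ with $\wedge$ and $\langle c\rangle$. These characterise ready simulation equivalence on finite LTS [2, 5], again a contradiction. ∎

## 4 Lower Bounds for Order 0

In this section $t$, $F$ and $T$ are fixed, so their sizes are constants. Within words, we read $a$ as the bit 0 and $b$ as the bit 1.

### 4.1 Arbitrary Dimension

In $\mathcal L^0_d$, a coordinate that has entered one summand of $A$ never leaves it. We exploit this with instances that have many summands, each of them very small.

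**Theorem 8.** No relation that encodes covering is definable on finite LTS in $\mathcal L^0_d$, for any $d$.

*Proof.* Suppose that $\Phi$ defines such a relation. We construct small circuits for parity.

*The instances.* Let $k=2^\ell$. A *block* is an $\ell$-bit address, least significant bit first, followed by one value bit. Let $M$ be the set of block sequences in which the first address is $0$, the last address and no other is $k-1$, and an odd number of value bits are 1. We use two families of subsets of $M$.

- For $r<\ell$, a word of $M$ is in $E_r$ if it has consecutive addresses $i,i'$ such that $i'$ and $i+1$ differ in bit $r$.
- For $i<k$ and $z\in\{0,1\}$, a word of $M$ is in $D_{i,z}$ if it has a block with address $i$ and value different from $z$.

Membership in $M$ and each additional condition can be checked deterministically by storing the position within a block and a constant number of bits. So all these languages have deterministic automata with $O(\ell^2)$ states.

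For $y\in\{0,1\}^k$, take the instance with $h=\ell+1$ that consists of all $E_r$ and all $D_{i,y_i}$. An uncovered word of $M$ must have the addresses $0,\dots,k-1$ in order, with values $y_0,\dots,y_{k-1}$. Hence the instance is positive if and only if $y$ has even parity.

We realise the pair (4) on a state set that is independent of $y$ and contains all the processes $G_{D_{i,z}}$. Only the transitions $A\xrightarrow{a}G_{D_{i,z}}$ depend on $y$. Call them *optional*. From any state, only $O(\ell^3)$ states are reachable without optional transitions. Moreover, $A$ cannot be reached after an optional transition.

*The circuit.* Consider the model checking game of $\Phi$. It has $k^{O(1)}$ positions. Call a move optional if it uses an optional transition. The *rank* of a position is the number of its coordinates from which $A$ is reachable. No move increases the rank, and every optional move decreases it.

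For a position $v$, let $R(v)$ be the set of positions reachable from $v$ without optional moves. This set does not depend on $y$, and its size is at most some $\kappa=O(\ell^{3d})$. For $w\in R(v)$, let the bit $g_w$ say that the owner of $w$ has an available optional move to a position from which that player wins.

The winner from $v$ is a function of the bits $g_w$ with $w\in R(v)$. To see this, end the play after any optional move, and award it to the player who wins from the target. This changes no winners. An optional move that loses for its owner can then be deleted, and several that win can be merged into one.

So the winner from $v$ is given by a disjunctive normal form of size $2^{O(\kappa)}$ in the $g_w$. Each $g_w$ is a disjunction of at most $2k$ terms. Each term is the conjunction of a literal of $y$ with a statement about the winner from a position of smaller rank than $v$.

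Ranks are at most $d$. We therefore obtain a circuit with unbounded fan-in, depth $O(d)$ and size $2^{O(\log^{3d}k)}$ that computes the parity of $y$. But constant-depth circuits for the parity of $k$ bits have size $2^{k^{\Omega(1)}}$ [6]. ∎

### 4.2 Dimension 2 with Replacement and Reset

With resets, a play may enter the summands of $A$ arbitrarily often. However, a position of dimension 2 lies in at most two of them. We now use three large summands whose transitions carry far more bits than they have states.

A *cylinder intersection* is a set of triples $(x^1,x^2,x^3)\in(\{0,1\}^m)^3$ defined by the conjunction of three conditions, where the $r$-th does not depend on $x^r$. Let

$$g(x^1,x^2,x^3)=\sum_e x^1_e\,x^2_e\,x^3_e \bmod 2 ,$$

for bit strings of any common length. The following bound is due to Babai, Nisan and Szegedy [1]. We recall its short proof.

**Lemma 9.** A cylinder intersection on which $g$ is constant has density at most $(3/4)^{m/4}$.

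*Proof.* Let $f=(-1)^g$, and write the indicator function of the set as $\alpha(y,z)\beta(x,z)\gamma(x,y)$. The density equals $|\mathbb E[f\alpha\beta\gamma]|$. Apply the Cauchy–Schwarz inequality twice, to remove first $\alpha$ and then $\beta$. This bounds the fourth power of the density by

$$
\mathbb E_{x,x',y,y'}\Big|\,\mathbb E_z\,(-1)^{\sum_e(x_e+x'_e)(y_e+y'_e)z_e}\Big| \;=\;(3/4)^m. \qquad ∎
$$

We also use progress measures [8], in the following form. For a parity game with $p$ positions and a fixed number of priorities, there are a linearly ordered set $\Lambda$ of size $p^{O(1)}$ with greatest element $\infty$, and an operator $\mathrm{Lift}$ on labellings of the positions by $\Lambda$. The set $\Lambda$ does not depend on the moves. The value $\mathrm{Lift}(\lambda)(v)$ depends only on the owner and priority of $v$ and, monotonically, on the labels of its successors. Verifier wins from $v_0$ if and only if some $\lambda$ satisfies $\mathrm{Lift}(\lambda)\le\lambda$ and $\lambda(v_0)\ne\infty$.

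**Theorem 10.** No relation that encodes covering is definable on finite LTS in $\mathcal L^0_2$ extended by replacement and reset.

*Proof.* Let $n=2^\ell$. An *input* is a triple $(x^1,x^2,x^3)$ of $n\times n$ matrices with entries in $\{0,1\}^{20}$. It is *good* if $g(x^1_{ij},x^2_{ij},x^3_{ij})=0$ for all $i,j$.

*Good inputs need many cylinder intersections.* This count follows the idea of Rao and Yehudayoff [17]. For each $(i,j)$, the condition holds with probability at least $1/2$, so the good inputs have density at least $2^{-n^2}$. On a good input, viewed as three strings of length $20n^2$, the value of $g$ is 0. By Lemma 9, a cylinder intersection consisting of good inputs has density at most $(3/4)^{5n^2}\le4^{-n^2}$. Hence the set of good inputs is not a union of fewer than $2^{n^2}$ cylinder intersections.

*The instances.* Let $M$ consist of the words $i\,a\,j\,s_1s_2s_3$ with $i,j\in\{0,1\}^\ell$, $s_1,s_2,s_3\in\{0,1\}^{20}$ and $g(s_1,s_2,s_3)=1$. For $r=1,2,3$, let $L_r$ consist of the words of $M$ with $s_r\ne x^r_{ij}$. These three languages cover $M$ if and only if the input is good.

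The language $L_r$ is accepted from a state $q_r$ as follows. A binary tree reads $i$. Its leaf $i$ has an $a$-transition and a $b$-transition to a rejecting sink. For every $j$ and every $s\ne x^r_{ij}$, it also has an $a$-transition to a deterministic automaton for

$$\{\,j\,s_1s_2s_3\ :\ s_r=s,\ g(s_1,s_2,s_3)=1\,\}.$$

These automata have $O(\ell)$ states each and are shared between the leaves. The state $q_r$ is $h$-simple for $h=\ell+20$.

So the pair (4) can be realised on a fixed set of $S=O(n\log n)$ states. Let *part $r$* consist of the states used for the $r$-th automaton, with its own copies of $F$ and $T$. It is entered only at its root $G_{q_r}$, and only transitions inside it depend on $x^r$.

*A formula yields few cylinder intersections.* Suppose that $\Phi$ defines a relation that encodes covering. Consider its game, with initial position $v_0$. Call a position *$r$-free* if neither of its coordinates lies in part $r$. Call it a *hub* if one of its coordinates is one of the three roots. We have the following facts.

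- Every position is $r$-free for some $r$, and $v_0$ is $r$-free for all $r$.
- The moves from an $r$-free position do not depend on $x^r$.
- These moves, including replacements and resets, lead to $r$-free positions or to hubs.
- There are $O(S)$ hubs.

For a labelling $\eta$ of the hubs by $\Lambda$, let $C_\eta$ be the set of inputs that satisfy the following condition for each $r=1,2,3$:

> $\eta$ extends to a labelling $\lambda_r$ of the hubs and the $r$-free positions such that $\lambda_r(v_0)\neq\infty$ and $\mathrm{Lift}(\lambda_r)(v)\le\lambda_r(v)$ for every $r$-free $v$.

The $r$-th condition does not depend on $x^r$, so $C_\eta$ is a cylinder intersection. Every good input lies in some $C_\eta$, because we can restrict a progress measure for the whole game.

Conversely, take an input in $C_\eta$. Let $\lambda(v)$ be the minimum of those values $\lambda_r(v)$ that are defined. For each $v$ there is an $r$ such that $v$ is $r$-free and $\lambda(v)=\lambda_r(v)$. This is immediate if $v$ is not a hub, and at a hub all three labellings agree. By monotonicity,

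$$
\mathrm{Lift}(\lambda)(v)\le \mathrm{Lift}(\lambda_r)(v)\le\lambda_r(v)=\lambda(v).
$$

Also $\lambda(v_0)\ne\infty$. So Verifier wins, and the input is good.

The good inputs are therefore a union of $|\Lambda|^{O(S)}=2^{O(n\log^2n)}$ cylinder intersections. For large $n$ this contradicts the first part of the proof. ∎

### 4.3 Consequences

Combining Theorems 7, 8 and 10 gives the main result.

**Theorem 11.** Let $\equiv$ be a congruence that is definable on finite LTS, either in $\mathcal L^0_d$ for some $d$, or in $\mathcal L^0_2$ with replacement and reset.

1. If $\equiv$ refines trace equivalence, then it refines simulation equivalence.
2. If $\equiv$ refines completed trace equivalence, then it refines ready simulation equivalence.

Simulation equivalence and ready simulation equivalence are congruences (see the appendix), and both are definable in $\mathcal L^0_2$ [12]. So they are the coarsest congruences definable in these logics that preserve traces and completed traces, respectively.

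**Corollary 12.** The following are not definable on finite LTS in any of the logics of Theorem 11: possible-futures equivalence, and every relation between ready trace equivalence and trace equivalence.

*Proof.* Possible-futures equivalence and ready trace equivalence are congruences (see the appendix).

Let $V=a.a.0+a.b.0$ and $U=V+a.(a.0+b.0)$. The processes $a.(U+b.0)+a.V$ and $a.(V+b.0)+a.U$ have the same possible futures. Only the first satisfies $\langle a\rangle(\langle b\rangle\top\wedge\langle a\rangle(\langle a\rangle\top\wedge\langle b\rangle\top))$, so they are not simulation equivalent. Theorem 11 gives the first claim.

For ready trace equivalence, extend the switch $(0,a.0,\langle a\rangle\top)$ by $a$ and then by $b$. Extension by an action does not use the hypothesis of Lemma 6. The resulting switch computes $\varphi=\langle aa\rangle\top$ and $\psi=\langle ba\rangle\top$, and its formula is $\theta=\langle baa\rangle\top$. The processes

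$$
a.(a.a.0+b.a.0)+a.(a.0+b.0)\qquad\text{and}\qquad a.(a.a.0+b.0)+a.(a.0+b.a.0)
$$

are ready trace equivalent and disagree on $\langle a\rangle(\varphi\wedge\psi)$. By the proof of Proposition 5, the two processes in (4) are ready trace equivalent for positive instances, and they differ in a trace for negative ones. So every relation in between encodes covering, and Theorems 8 and 10 apply. ∎

The proof of Theorem 10 also applies directly to the problem proposed in [4]. There an NFA is a rooted LTS with a proposition that marks the final states.

**Corollary 13.** Universality of NFA over two letters is not definable in the two-dimensional μ-calculus with replacement and reset. In particular, neither it nor its complement is definable by a 2-rooted formula in the sense of [4].

*Proof.* Take a new initial state, make it final, and give it transitions on both letters to $q_1,q_2,q_3$ and to a deterministic automaton for the complement of $M$. This NFA has $O(n\log n)$ states and is universal if and only if the input is good. The four facts about the game hold as before. ∎

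## 5 Possible Futures at Order 1

From now on LTS are arbitrary, and in particular may be infinitely branching. Let $\Psi$ be the $\mathcal L^1_2$ formula of [12] which says that two processes have different traces. Then $P$ has a possible future that $Q$ lacks if and only if

$$
(P,Q)\models\langle t\rangle_1[t]_2\Psi\quad\text{for some } t\in \mathit{Act}^*. \tag{5}
$$

The obstacle is that $t$ must be used twice in the same order. The obvious order-1 recursion, $R(X)=X\vee\bigvee_c\langle c\rangle_1R([c]_2X)$, reverses the second copy.

We get around this by a case distinction. If the states reachable from $Q$ have only finitely many trace sets, then finite conjunctions of trace tests can replace $\Psi$. Otherwise these states supply enough distinct sets to implement counters, in which $t$ can be stored.

**Theorem 14.** Possible-futures equivalence is definable in $\mathcal L^1_2$ on the class of all LTS.

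*Proof.* We construct two formulas $\Phi_{\mathrm{fin}}$ and $\Phi_{\mathrm{cnt}}$. Each implies (5), and (5) implies their disjunction. The defining formula is then the conjunction of the negation of this disjunction with its mirror image, in which the indices 1 and 2 are exchanged.

Fix $(P,Q)$. By bisimulation invariance we may assume that all states of the two LTS are reachable from $P$ and $Q$, respectively.

All the equations below are read as least fixpoints, and all parameters have unrestricted variance. Simultaneous fixpoints are turned into nested ones in the usual way. The recursively defined functions occur positively, and never under a modality or inside an argument. Hence the formulas are well typed and of order 1. Moreover, their truth at $(P,Q)$ is given by the corresponding Boolean induction on arguments.

Let

$$\mathcal O=\{\langle w\rangle_2\top : w\in \mathit{Act}^*\},$$

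regarded as a family of sets of pairs.

*The case of finite $\mathcal O$.* Let $\Phi_{\mathrm{fin}}=R(\top,\top,\top,\top)$, where

$$
\begin{aligned}
R(X_1,X_2,C_1,C_2)={}&R'(C_1,C_2)\ \vee\ \bigvee_cR(\langle c\rangle_1X_1,\langle c\rangle_2X_2,C_1,C_2)\\
&\vee\ R(\top,\top,C_1\wedge X_1,C_2\wedge X_2)\\
&\vee\ R(\top,\top,C_1\wedge\neg X_1,C_2\wedge\neg X_2),\\
R'(C_1,C_2)={}&(C_1\wedge\neg C_2)\ \vee\ \bigvee_cR'(\langle c\rangle_1C_1,\langle c\rangle_2C_2).
\end{aligned}
$$

This formula says that $P\models\langle t\rangle\gamma$ and $Q\not\models\langle t\rangle\gamma$, for some $t$ and some finite conjunction $\gamma$ of formulas $\langle w\rangle\top$ and their negations. That always implies (5).

Suppose that $\mathcal O$ is finite and that (5) is witnessed by $P\xrightarrow{t}P'$. The states reached from $Q$ by $t$ have finitely many trace sets, and each differs from that of $P'$. Choose one distinguishing conjunct for each of these trace sets. This shows that $\Phi_{\mathrm{fin}}$ holds.

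*Counters.* For $X\in\mathcal O$, let $|X|$ be the least length of a word $w$ with $X=\langle w\rangle_2\top$. A suffix of such a shortest word is again a shortest word for its own set. So the values $|X|$ form an initial segment of $\mathbb N$. Since $\mathit{Act}$ is finite, this segment is all of $\mathbb N$ when $\mathcal O$ is infinite.

We use the following abbreviations:

$$
\begin{aligned}
\mathrm{Eq}(X,Y)&=\neg\,\mu Z.\ \neg(X\leftrightarrow Y)\vee\bigvee_c(\langle c\rangle_1Z\vee\langle c\rangle_2Z),\\
\mathrm{Zero}(X)&=\mathrm{Eq}(X,\top),\\
\mathrm{Step}(X',X)&=\bigvee_c\mathrm{Eq}(\langle c\rangle_2X',X),\\
\exists X.\Theta&=\Big(\mu N(X).\ \Theta\vee\bigvee_cN(\langle c\rangle_2X)\Big)(\top).
\end{aligned}
$$

At $(P,Q)$, the formula $\mathrm{Eq}$ expresses equality of sets, and $\exists$ quantifies over $\mathcal O$. Let $\forall$ be its dual, and define

$$
\begin{aligned}
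\mathrm{Less}(X,Y)=\neg\mathrm{Zero}(Y)\wedge\Big(&\mathrm{Zero}(X)\ \vee\\
&\exists X'.\big(\mathrm{Step}(X',X)\wedge\forall Y'.(\mathrm{Step}(Y',Y)\to\mathrm{Less}(X',Y'))\big)\Big).
\end{aligned}
$$

We claim that, for $X,Y\in\mathcal O$, this holds at $(P,Q)$ if and only if $|X|<|Y|$. Note that $\mathrm{Step}(X',X)$ implies $|X|\le|X'|+1$, and that equality is attained for some $X'$ whenever $|X|>0$.

The forward direction is by fixpoint induction. The case $\mathrm{Zero}(X)$ is clear. In the other case, choose $Y'$ with $\mathrm{Step}(Y',Y)$ and $|Y'|=|Y|-1$. Then $|X|\le|X'|+1\le|Y'|<|Y|$.

The converse is by induction on $|X|$. If $|X|>0$, choose $X'$ with $\mathrm{Step}(X',X)$ and $|X'|=|X|-1$. Every $Y'$ with $\mathrm{Step}(Y',Y)$ satisfies $|Y'|\ge|Y|-1>|X'|$. This proves the claim.

It follows that

$$\mathrm{Succ}(X,Y)=\mathrm{Less}(X,Y)\wedge\neg\exists Z.(\mathrm{Less}(X,Z)\wedge\mathrm{Less}(Z,Y))$$

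expresses $|Y|=|X|+1$.

*The case of infinite $\mathcal O$.* Take a nondeterministic counter machine whose halting runs output exactly the sequences

$$[c_n]_2,\ \dots,\ [c_1]_2,\ \langle c_n\rangle_1,\ \dots,\ \langle c_1\rangle_1\qquad(c_1\dots c_n\in \mathit{Act}^*).$$

Such a machine exists: it guesses a numerical code of the word, copies it, and decodes it twice.

For each control state $s$ introduce a function $R_s(\vec X,W)$, with one parameter $X_j$ for each counter. It is defined as the disjunction of the following terms, one for each instruction at $s$. Here $s'$ is the target of the instruction.

| instruction | term |
|---|---|
| increment counter $j$ | $\exists Y.\ \mathrm{Succ}(X_j,Y)\wedge R_{s'}(\vec X[Y/X_j],W)$ |
| decrement counter $j$ | $\exists Y.\ \mathrm{Succ}(Y,X_j)\wedge R_{s'}(\vec X[Y/X_j],W)$ |
| test counter $j$ for zero | $\mathrm{Zero}(X_j)\wedge R_{s'}(\vec X,W)$ |
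| output the modality $m$ | $R_{s'}(\vec X,\,mW)$ |
| halt | $W$ |

Let $\Phi_{\mathrm{cnt}}=R_{s_0}(\top,\dots,\top,\Psi)$, where $s_0$ is the initial state. This formula holds at $(P,Q)$ if and only if there is a halting run that uses only counter values of the form $|X|$, and whose word $t$ satisfies $(P,Q)\models\langle t\rangle_1[t]_2\Psi$. So it always implies (5). If $\mathcal O$ is infinite, then every counter value is available, and the formula is equivalent to (5). ∎

Together with the formulas of [12] and Corollary 12, this determines the order of all the trace-like equivalences.

**Corollary 15.** In the logic of [12], the least order at which trace, completed trace, failures, failure trace, readiness, ready trace or possible-futures equivalence can be defined is exactly 1. This holds on finite LTS and on all LTS, and dimension 2 suffices.

## 6 Replacement in Unbounded Dimension

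Theorem 11 restricts either the use of replacement or the dimension. By Otto's theorem, lifting both restrictions on finite LTS would separate P from PSPACE. One might hope that infinite LTS offer easier counterexamples. A case distinction like that of Sect. 5 shows that they do not.

**Proposition 16.** The following are equivalent.

1. Trace equivalence is definable on all LTS at order 0, with replacement, in some dimension.
2. The same holds on finite LTS.
3. P = PSPACE.

*Proof.* Clearly 1 implies 2. A fixed formula of order 0 can be evaluated in polynomial time, and trace equivalence is PSPACE-complete [9]. So 2 implies 3.

Assume 3. Let $\mathfrak Q$ be the bisimulation quotient of the part reachable from $P$ and $Q$, with constants for both. Otto [16] translates sentences of first-order logic with least fixpoints (LFP) about $\mathfrak Q$ into order-0 formulas with replacement. Equality becomes bisimilarity, edges become modalities followed by a bisimilarity test, and quantifiers become reachability from stored copies of the constants. This translation does not use finiteness. So it suffices to define trace equivalence in LFP over $\mathfrak Q$.

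On finite quotients a linear order is LFP-definable [16]. By assumption 3 and the Immerman–Vardi theorem, some LFP sentence is therefore correct whenever $\mathfrak Q$ is finite.

Now consider the least fixpoint induction that defines non-bisimilarity. Each finite approximant of $\sim$ has finite index, since $\mathit{Act}$ is finite. Hence $\mathfrak Q$ is infinite if and only if new pairs appear at every finite stage.

By the stage comparison theorem [15], the preorder that compares non-bisimilar pairs by their stage is LFP-definable. So are the successor relation on stages and the set of pairs of finite stage. It follows that an LFP sentence expresses that $\mathfrak Q$ is infinite: there is a first stage, and every finite stage has a successor.

In that case the finite stages interpret $(\mathbb N,0,\mathrm{succ})$, on which all recursive relations are LFP-definable. Code traces by numbers. The relation "$p$ has the trace with code $n$" is then defined by induction on the trace, and trace equivalence is obtained by quantifying over $n$. A case distinction between the two sentences proves 1. ∎

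## 7 Conclusion and Further Work

We have determined the least order of a defining formula, in the logic of [12], for each equivalence considered there. The lower bound does not depend on the individual definitions. Among congruences that preserve traces, order 0 reaches simulation equivalence and nothing coarser. Among those that preserve completed traces, it reaches ready simulation equivalence and nothing coarser.

The first case left open is dimension 3 with replacement. The argument of Theorem 10 stops there, because the number of hubs becomes quadratic in the number of states, and so matches the amount of information in the LTS. By Proposition 16, a lower bound in all dimensions would prove P ≠ PSPACE.

Weak equivalences are a second direction. Our controllers keep their argument still while they read a word, and this is impossible if the argument can move silently. We do not know whether Theorem 11 has a counterpart for weak simulation.

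## A The Equivalences Used in the Proofs

Let $I(P)$ be the set of actions that $P$ can perform immediately, and let $\mathrm{Tr}(P)$ be its set of finite traces. Failures, failure trace and readiness equivalence enter the proofs only through the fact that they lie between ready trace equivalence and trace equivalence [5].

**Trace and completed trace equivalence.** Two processes are trace equivalent if they have the same traces. They are completed trace equivalent if, in addition, the same traces can lead them to a state $P'$ with $I(P')=\emptyset$.

**Ready trace equivalence.** A path $P_0\xrightarrow{c_1}\cdots\xrightarrow{c_n}P_n$ has the ready trace $I(P_0)\,c_1\,I(P_1)\cdots c_n\,I(P_n)$. Two processes are equivalent if they have the same ready traces. This is a congruence. A path of $K[P]$ consists of a path of $K$ and a path of $P$ that matches its barred actions, and $I(K'[P'])$ is determined by $K'$ and $I(P')$.

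**Possible-futures equivalence.** The possible futures of $P$ are the pairs $(t,\mathrm{Tr}(P'))$ with $P\xrightarrow{t}P'$. Two processes are equivalent if they have the same possible futures. This is a congruence by the same decomposition of paths, since $\mathrm{Tr}(K'[P'])$ is determined by $K'$ and $\mathrm{Tr}(P')$.

**Simulation and ready simulation equivalence.** A relation $\mathcal S$ is a simulation if, whenever $P\mathrel{\mathcal S}Q$ and $P\xrightarrow{c}P'$, there is a transition $Q\xrightarrow{c}Q'$ with $P'\mathrel{\mathcal S}Q'$. It is a ready simulation if $P\mathrel{\mathcal S}Q$ also implies $I(P)=I(Q)$. Two processes are (ready) simulation equivalent if each is related to the other by some (ready) simulation. Both equivalences are congruences. If $\mathcal S$ is a (ready) simulation, then so is the set of all pairs $(K[P],K[Q])$ with $K$ a controller and $P\mathrel{\mathcal S}Q$.
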